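\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assu}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Ptwo}{\mathscr P_2(\mathbb R^d)}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\TT}{\mathbb T}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\mcJ}{\mathcal J}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcV}{\mathcal V}
\newcommand{\sM}{\mathscr M}
\newcommand{\ee}{\mathbf e}
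\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Graph concentration of the co-state in the Pontryagin maximum principle for non-smooth dynamics over Wasserstein spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bolza problems with a state constraint for non-local continuity equations whose velocity field is merely Lipschitz. Urrea and Treum\'un proved a maximum principle for Lipschitz costs and differentiable fields, and asked whether the co-state remains concentrated on a graph when the field is not differentiable. We prove that it does, for every initial measure, as soon as the field has one-sided directional derivatives. The graph is moreover that of a tangent vector to $\Ptwo$. For general Lipschitz fields we determine exactly the initial measures $\mu_0$ for which graph concentration always holds. For local or convolution dynamics, the condition is that $\mu_0$ has no singular continuous part. For general pairwise interactions, it is that $\mu_0$ is either absolutely continuous or purely atomic. For arbitrary non-local dynamics, it is that $\mu_0$ is purely atomic. The positive results come from a blow-up of the control problem, and the negative result for singular measures uses the converse of Rademacher's theorem.
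\end{abstract}

\section{Introduction}

This paper concerns first-order necessary conditions for the problem
\begin{equation}\tag{OCP}\label{OCP}
\begin{aligned}
\min_{u\in\mathcal U_{ad}}\quad &J(u):=\mcJ(\mu^u_T)+\int_0^T L(t,u_t,\mu^u_t)\,dt\\
\text{s.t.}\quad&\partial_t\mu^u_t+\operatorname{div}\big(f[\mu^u_t](t,u_t,\cdot)\,\mu^u_t\big)=0,\qquad \mu^u_0=\mu_0,\\
&g(\mu^u_t)\le0\quad\forall t\in[0,T],
\end{aligned}
\end{equation}
posed on the Wasserstein space $\Ptwo$. The measure $\mu^u_t$ describes a population of interacting agents, or an uncertain state, driven by a common control.

The Pontryagin maximum principle (PMP) for \eqref{OCP} involves a curve $\gamma_t^*$ of measures on the phase space $\R^d\times\R^d$, whose first marginal is the optimal state. For differentiable data it was developed in \cite{BR,Bo,BF,AK,SDL}; see also \cite{ADS} for controls of low spatial regularity. Urrea and Treum\'un \cite{UT} introduced a Clarke subdifferential on $\Ptwo$ and used it to treat locally Lipschitz $\mcJ$, $L$ and $g$, under a structural restriction on $L$. Their field $f$ is differentiable, and their $\gamma^*_t$ is concentrated on a graph, so that each agent carries a single momentum. They ask in \cite[Remark 2.4]{UT} whether this remains true for non-smooth fields. Such fields appear whenever a model contains a saturation, a truncated interaction kernel or a ReLU activation.

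For a single agent the answer is Clarke's maximum principle \cite{Cl76}, where the adjoint equation becomes an inclusion. The set of solutions of this inclusion is in general not convex. For a continuum of agents it is therefore not weakly closed, and the co-states of regularized problems may oscillate from one agent to the next. The closest earlier result that we know shows this difficulty. For non-interacting ensembles, Bettiol and Khalil \cite[Theorems 3.1 and 3.2]{BK} obtain true adjoint arcs when the measure is purely atomic, and otherwise only convex combinations of adjoint arcs, on a countable dense set of parameters. In Banach spaces the problem is usually avoided by assuming compactness of the difference quotients based at \emph{all} nearby points \cite[Definition 3.25]{Mo}. That assumption already fails at the origin for $X\mapsto|X|$ in $L^2(0,1)$.

We answer the question with two theorems. The first, Theorem~\ref{thm:pmp}, is a PMP with a graph co-state which needs compactness only for difference quotients based at the optimal trajectory itself, along one sequence of scales. This condition holds for \emph{every} $\mu_0$ when $f$ is directionally differentiable, for instance when it is built from piecewise smooth, semi-algebraic or convex functions. The whole population may then sit on the set where $f$ is not differentiable. The theorem also removes the restriction on $L$ made in \cite{UT}, and shows that the co-state can be chosen tangent to $\Ptwo$, although Clarke subgradients need not be tangent.

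The second, Theorem~\ref{thm:class}, treats fields that are only Lipschitz. In every dimension, the answer is decided by the Lebesgue decomposition of $\mu_0$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Lipschitz fields $f[\mu](x)$ & a graph co-state always exists if and only if\\\hline
$b(x)$, or $b(x)+\int K(x-y)\,d\mu(y)$ & $\mu_0$ has no singular continuous part\\
$\int K(x,y)\,d\mu(y)$ & $\mu_0$ is absolutely continuous, or is purely atomic\\
arbitrary & $\mu_0$ is purely atomic
\end{tabular}
\end{center}
For each excluded measure we construct a problem with a scalar control and the terminal cost $\dW(\cdot,\mu_0)$ whose unique minimizer has no graph co-state.

The proof of Theorem~\ref{thm:pmp} uses no regularization and takes no limit of co-states. We blow the problem up around the optimal trajectory, and obtain the co-state as one proximal subgradient, at an arbitrary point, of the value function of the limit problem. Reading adjoint arcs from proximal subgradients of a value function is an idea of Clarke \cite{Cl86}. Linearizing before looking for non-convex multipliers is a known device for complementarity constraints \cite{FK,HW}, and the diffusive perturbations are those of \cite{LY,UT}. The counterexample for singular measures relies on the converse of Rademacher's theorem \cite{AM,DPR}, through the width functions of Alberti, Cs\"ornyei and Preiss. Non-differentiability alone is not enough for our purpose. We need a Lipschitz function whose difference quotients have no convergent subsequence in $L^2(\mu_0)$.

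\paragraph{Structure of the paper.} Section~\ref{sec:form} states the assumptions and the two theorems. Section~\ref{sec:prel} collects three lemmas on $\Ptwo$, and Section~\ref{sec:blow} constructs the blow-up. The maximum principle is proved in Section~\ref{sec:pmp} and the classification in Section~\ref{sec:loss}. Appendix~\ref{app} builds the Lipschitz function just mentioned.

\section{Formulation of the problem}\label{sec:form}

\subsection{Preliminaries and notation}

We write $\dW$ for the quadratic Wasserstein distance, $L^2_\mu$ for $L^2(\mu;\R^d)$, and $\Tan_\mu$ for the closure of $\nabla C_c^\infty(\R^d)$ in $L^2_\mu$. The absolutely continuous, singular continuous and atomic parts of $\mu$ are $\mu^{ac}$, $\mu^{sc}$ and $\mu^{at}$. Thus $\mu^{sc}$ has no atoms and is carried by a Lebesgue-null set, such as a Cantor set or, if $d\ge2$, a hypersurface.

Let $\mcG:\Ptwo\to\R$ be locally Lipschitz. For a continuous field $w$ of at most linear growth, set
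\[
D\mcG(\mu)(w):=\limsup_{\nu\to\mu,\ \rho\searrow0}\frac{\mcG((\id+\rho w)_\#\nu)-\mcG(\nu)}{\rho}.
\]
The Clarke subdifferential $\partial_C\mcG(\mu)$ of \cite{UT} consists of the $\zeta\in L^2_\mu$ with $\inner{\zeta,w}_\mu\le D\mcG(\mu)(w)$ for all such $w$. By \cite[Proposition 4.4]{UT}, $D\mcG(\mu)$ extends to a Lipschitz function on $L^2_\mu$, which is the support function of $\partial_C\mcG(\mu)$.

We work in the separable Hilbert space $\HH:=L^2_{\mu_0}$, with product $\inner{\cdot,\cdot}$ and norm $\|\cdot\|$, and set $\hat\mcG(X):=\mcG(X_\#\mu_0)$. The Clarke and Michel--Penot derivatives of a locally Lipschitz $\varphi:\HH\to\R$ are
\[
\varphi^\circ(X;\eta):=\limsup_{Y\to X,\ \rho\searrow0}\frac{\varphi(Y+\rho\eta)-\varphi(Y)}\rho,\qquad
\varphi^\diamond(X;\eta):=\sup_{\Psi\in\HH}\limsup_{\rho\searrow0}\frac{\varphi(X+\rho\Psi+\rho\eta)-\varphi(X+\rho\Psi)}\rho .
\]
They are the support functions of weakly compact convex sets $\partial\varphi(X)\supset\partial^\diamond\varphi(X)$, whose elements are bounded by the local Lipschitz constant. The graph of $\partial\varphi$ is sequentially strong--weak closed, $\partial^\diamond(-\varphi)=-\partial^\diamond\varphi$, and $\partial^\diamond\varphi(X)=\{\nabla\varphi(X)\}$ at points of G\^ateaux differentiability; see \cite{CLSW,MP}.

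\subsection{Setting of the problem}

Let $T>0$, let $(U,d_U)$ be a separable metric space with a base point $o$, and let $\mu_0\in\Ptwo$.

\begin{assu}[Dynamics]\label{A1}
The field $f$ is measurable in $t$, the map $t\mapsto f[\delta_0](t,o,0)$ is integrable, and there is $\ell_f\in L^2(0,T)$ such that, for a.e.\ $t$ and all values of the other variables,
\[
|f[\mu](t,u,x)-f[\nu](t,v,y)|\le\ell_f(t)\big(d_U(u,v)+|x-y|+\dW(\mu,\nu)\big).
\]
\end{assu}

\begin{assu}[Costs and constraint]\label{A2}
Both $\mcJ$ and $g$ are locally Lipschitz. The Lagrangian $L$ is continuous in $(t,u)$, and locally Lipschitz in $\mu$ uniformly with respect to $(t,u)$.
\end{assu}

The set $\mathcal U_{ad}$ consists of the $u\in L^2((0,T);U)$ whose running cost is integrable. A control is \emph{feasible} if it also satisfies the state constraint. A \emph{local minimizer} is a feasible control that minimizes $J$ among the feasible controls of some $L^2$-ball around it.

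For $X\in\HH$ let $F(t,u,X):=f[X_\#\mu_0](t,u,X(\cdot))\in\HH$. This map is Lipschitz in $X$ with constant $\ell(t):=2\ell_f(t)$. The state is $\mu^u_t=(X^u_t)_\#\mu_0$, where $\dot X^u_t=F(t,u_t,X^u_t)$ and $X^u_0=\id$. Each $X^u_t$ is the flow of a Lipschitz field, hence a bi-Lipschitz homeomorphism of $\R^d$. In particular, $\beta\mapsto\beta\circ X^u_t$ is an isometry of $L^2_{\mu^u_t}$ onto $\HH$. A family $\zeta(t)\in L^2_{\mu^u_t}$ is called measurable if its image in $\HH$ is. The flow and the state of a control $u^*$ are denoted by $X^*$ and $\mu^*$.

We say that $f$ is \emph{directionally differentiable} if, for a.e.\ $t$ and all $u\in U$, $\mu\in\Ptwo$, $\beta\in L^2_\mu$ and $x,z\in\R^d$, the map
\[
\rho\mapsto f[(\id+\rho\beta)_\#\mu](t,u,x+\rho z)
\]
has a right derivative at $0$. No linearity in $(\beta,z)$ is required. An example is $\Xi\big(t,u,x,\int K(t,u,x,y)\,d\mu(y)\big)$, where $\Xi(t,u,\cdot)$ and $K(t,u,\cdot)$ are Lipschitz maps between Euclidean spaces with one-sided directional derivatives.

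Finally, $\mcF_{\rm all}$ is the class of all fields satisfying [A\ref{A1}]. Its subclasses $\mcF_{\rm loc}\subset\mcF_{\rm conv}\subset\mcF_{\rm pair}$ consist, respectively, of the fields
\[
b(t,u,x),\qquad b(t,u,x)+\int K(t,u,x-y)\,d\mu(y),\qquad\int K(t,u,x,y)\,d\mu(y),
\]
where $b$ and $K$ are measurable in $t$ and Lipschitz in the other variables, with a constant in $L^2(0,T)$.

\subsection{Main results}

As in \cite{UT}, the Hamiltonian is $H(t,u,\gamma,\alpha):=\int p\cdot f[\pi^1_\#\gamma](t,u,x)\,d\gamma(x,p)-\alpha L(t,u,\pi^1_\#\gamma)$. The next definition is the conclusion of \cite[Theorem 2.1]{UT}, with Clarke's inclusion in place of the adjoint equation.

\begin{definition}[Graph extremal]\label{def:ext}
A feasible control $u^*$ is a \emph{graph extremal} if there are $\alpha\ge0$, a non-negative measure $\lambda$ on $[0,T]$, maps $P\in BV([0,T];\HH)$ and $q\in L^1(0,T;\HH)$, and measurable selections
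\[
\zeta_\mcJ\in\partial_C\mcJ(\mu^*_T),\qquad\zeta_L(t)\in\partial_CL(t,u^*_t,\cdot)(\mu^*_t)\ \text{ a.e.},\qquad\zeta_g(t)\in\partial_Cg(\mu^*_t)\ \ \lambda\text{-a.e.},
\]
with the following properties.
\begin{enumerate}
\item \textbf{Non-triviality.} $\alpha+\lambda([0,T])=1$.
\item \textbf{Complementary slackness.} $\supp\lambda\subset\mathcal A:=\{t:g(\mu^*_t)=0\}$.
\item \textbf{Adjoint inclusion.} Let $\mcH_t(X):=\inner{P_t,F(t,u^*_t,X)}$. Then $q_t\in\partial\mcH_t(X^*_t)$ a.e., and for all $t$
\begin{equation}\label{eq:adj}
P_t=-\alpha\,\zeta_\mcJ\circ X^*_T+\int_t^T\big(q_s-\alpha\,\zeta_L(s)\circ X^*_s\big)ds-\int_{(t,T]}\zeta_g(s)\circ X^*_s\,d\lambda(s).
\end{equation}
\item \textbf{Maximization condition.} Let $\gamma^*_t:=(X^*_t,P_t)_\#\mu_0$. Then, for a.e.\ $t$,
\[
H(t,u^*_t,\gamma^*_t,\alpha)=\max_{v\in U}H(t,v,\gamma^*_t,\alpha).
\]
\end{enumerate}
\end{definition}

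The measure $\gamma_t^*$ is concentrated on the graph of $p_t:=P_t\circ(X^*_t)^{-1}$. For $\rho>0$ and $\Psi\in\HH$, set
\[
F_\rho(t,\Psi):=\frac{F(t,u^*_t,X^*_t+\rho\Psi)-F(t,u^*_t,X^*_t)}\rho ,
\]
and consider the condition
\begin{equation}\tag{C}\label{C}
\begin{gathered}
\text{there is a sequence $\rho_n\searrow0$ such that, for every $\Psi\in\HH$,}\\
\text{the set $\{F_{\rho_n}(t,\Psi):n\ge1\}$ is relatively compact in $\HH$ for a.e.\ $t$.}
\end{gathered}
\end{equation}

\begin{theorem}[PMP for non-smooth dynamics]\label{thm:pmp}
Assume [A\ref{A1}]--[A\ref{A2}], let $\mu_0\in\Ptwo$ be arbitrary, and let $u^*$ be a local minimizer of \eqref{OCP}. Suppose that $f$ is directionally differentiable or, more generally, that \eqref{C} holds. Then $u^*$ is a graph extremal. Moreover, the multipliers can be chosen so that
\begin{equation}\label{eq:extra}
q_t\in\partial^\diamond\mcH_t(X^*_t)\qquad\text{and}\qquad p_t\in\Tan_{\mu^*_t}\qquad\text{for a.e. }t.
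\end{equation}
\end{theorem}

Say that $\mu_0$ has the \emph{graph property} for a class $\mcF$ if, in every problem \eqref{OCP} with initial measure $\mu_0$, field $f\in\mcF$ and data satisfying [A\ref{A2}], every local minimizer is a graph extremal.

\begin{theorem}[Classification of the initial measures]\label{thm:class}
Let $d\ge1$ and $\mu_0\in\Ptwo$. Then $\mu_0$ has the graph property
\begin{enumerate}[i)]
\item for $\mcF_{\rm loc}$, or equivalently for $\mcF_{\rm conv}$, if and only if $\mu_0^{sc}=0$;
\item for $\mcF_{\rm pair}$ if and only if $\mu_0=\mu_0^{ac}$ or $\mu_0=\mu_0^{at}$;
\item for $\mcF_{\rm all}$ if and only if $\mu_0=\mu_0^{at}$.
\end{enumerate}
In the positive cases \eqref{C} holds, and so does \eqref{eq:extra}. In each negative case there is a problem in the class with $U=[0,1]$, $f$ affine in $u$, $\mcJ=\dW(\cdot,\mu_0)$, $L$ independent of $\mu$ and $g\equiv-1$, whose unique global minimizer is not a graph extremal.
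\end{theorem}

\begin{remark}[On the adjoint inclusion]
Under the differentiability assumptions of \cite{UT}, $\mcH_t$ is G\^ateaux differentiable, and \eqref{eq:extra} turns \eqref{eq:adj} into the adjoint equation of that paper. Theorem~\ref{thm:pmp} thus contains \cite[Theorem 2.1]{UT}, without the hypothesis that $L$ be separated or convex along plans. For $f\in\mcF_{\rm pair}$ and $\mu_0=\mu_0^{ac}$, the same equation holds with the almost everywhere derivatives of $K$; see the proof of Proposition~\ref{prop:C}. For $f=b\in\mcF_{\rm loc}$, testing \eqref{eq:extra} with $\eta=z\one_A$, $z\in\mathbb Q^d$, and using Fatou's lemma gives Clarke's inclusion agent by agent:
\[
q_t(x)\in\partial\big[P_t(x)\cdot b(t,u^*_t,\cdot)\big](X^*_t(x))\qquad\text{for }\mu_0\text{-a.e. }x.
\]
\end{remark}

\begin{remark}[On tangency]
The set $\partial_C\mcG(\mu)$ need not lie in $\Tan_\mu$. Let $\mu$ be uniform on the unit circle of $\R^2$, let $\nu_n$ be uniform on the $n$-th roots of unity, and let $\mcG:=\inf_n\dW(\cdot,\nu_n)$. The field $w(x)=x^\perp$ is orthogonal to $\Tan_\mu$. For each $n$ we have $\mcG((\id+\rho w)_\#\nu_n)=\rho$ when $\rho$ is small, so $D\mcG(\mu)(w)=1$. The tangency in \eqref{eq:extra} is therefore additional information even for smooth $f$.
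\end{remark}

\begin{remark}[On the counterexamples]
The only consequence of the adjoint inclusion used in Section~\ref{sec:loss} is that $P$ is absolutely continuous with $\|\dot P_t\|\le m(t)\|P_t\|$ for some $m\in L^1(0,T)$. The terminal condition is not used. Enlarging the subdifferentials, within bounded linear adjoint equations, thus cannot restore graph concentration. We do not claim that \eqref{C} is necessary for an individual problem.
\end{remark}

\section{Preliminaries on $\Ptwo$}\label{sec:prel}

\subsection{Continuity equation}

\begin{lemma}\label{lem:stab}
Let $Y,Y'$ solve $\dot Y_r=F(r,u_r,Y_r)$ on $[s,t]$, with the same control. Then
\[
\dW\big((Y_t)_\#\mu_0,(Y'_t)_\#\mu_0\big)\le\exp(\|\ell\|_{L^1})\,\dW\big((Y_s)_\#\mu_0,(Y'_s)_\#\mu_0\big).
\]
\end{lemma}
\begin{proof}
Write $Y_r=\Phi_r\circ Y_s$, where $\Phi$ is the flow from time $s$ of $f[(Y_r)_\#\mu_0](r,u_r,\cdot)$, and likewise $Y'_r=\Phi'_r\circ Y'_s$. Let $\pi$ be an optimal plan between the two laws at time $s$. The quantity $D(r):=\|\Phi_r(x)-\Phi'_r(y)\|_{L^2(\pi)}$ bounds the distance between the laws at time $r$. Hence $D(r)\le D(s)+\int_s^r\ell D$ by [A\ref{A1}], and Gr\"onwall's lemma applies.
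\end{proof}

\subsection{Clarke subdifferential and lifting}

The next lemma is one half of \cite[Proposition 4.6]{UT}, over a probability space that may have atoms.

\begin{lemma}\label{lem:lift}
Let $\mcG$ be locally Lipschitz, let $X\in\HH$ be a homeomorphism of $\R^d$, and let $\mu=X_\#\mu_0$. If $\xi\in\partial\hat\mcG(X)$, then $\xi\circ X^{-1}\in\partial_C\mcG(\mu)$.
\end{lemma}
\begin{proof}
Let $w\in C_c^\infty(\R^d;\R^d)$. Since $w\circ Y\to w\circ X$ as $Y\to X$, we may replace $Y+\rho\,w\circ X$ by $(\id+\rho w)\circ Y$ in the definition of $\hat\mcG^\circ(X;w\circ X)$. Therefore $\inner{\xi\circ X^{-1},w}_\mu\le\hat\mcG^\circ(X;w\circ X)\le D\mcG(\mu)(w)$. We conclude by density.
\end{proof}

\subsection{Divergence-free fields}

Fields orthogonal to $\Tan_\mu$ do not move $\mu$ at first order; see \cite{Au} for a study of this phenomenon. We need the following version.

\begin{lemma}\label{lem:sol}
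Let $\psi,\beta\in L^2_\mu$ with $\beta\perp\Tan_\mu$. Then, as $\rho\searrow0$,
\[
\dW\big((\id+\rho\psi+\rho\beta)_\#\mu,(\id+\rho\psi)_\#\mu\big)=o(\rho).
\]
\end{lemma}
\begin{proof}
The constant curve $\mu$ solves the continuity equation with velocity $\beta$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, there is a random absolutely continuous curve $(\mathsf x_s)_{s\in[0,1]}$ with $\dot{\mathsf x}_s=\beta(\mathsf x_s)$ such that each $\mathsf x_s$ has law $\mu$. For every $\varphi\in L^2_\mu$ we have $\varphi(\mathsf x_s)\to\varphi(\mathsf x_0)$ in mean square as $s\searrow0$. Indeed, this is clear for Lipschitz $\varphi$, and it extends by density because the law does not depend on $s$. Consequently,
\[
\mathsf x_\rho+\rho\psi(\mathsf x_\rho)=\mathsf x_0+\rho\beta(\mathsf x_0)+\rho\psi(\mathsf x_0)+o(\rho)
\]
in mean square. The left-hand side has law $(\id+\rho\psi)_\#\mu$.
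\end{proof}

\section{Blow-up of the dynamics}\label{sec:blow}

\subsection{The compactness condition}

\begin{proposition}\label{prop:C}
Under [A\ref{A1}], condition \eqref{C} holds for every control in each of the following cases:
\begin{enumerate}[a)]
\item $f$ is directionally differentiable;
\item $\mu_0=\mu_0^{at}$;
\item $f\in\mcF_{\rm pair}$ and $\mu_0=\mu_0^{ac}$;
\item $f\in\mcF_{\rm conv}$ and $\mu_0^{sc}=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $t$ outside a null set and $\Psi\in\HH$. We have
\[
|F_\rho(t,\Psi)(x)|\le\ell_f(t)\big(|\Psi(x)|+\|\Psi\|\big).
\]
It suffices to show that $F_\rho(t,\Psi)(x)$ has a limit as $\rho\searrow0$ for $(\mu_0-\mu_0^{at})$-a.e.\ $x$. Indeed, every sequence of scales tending to $0$ has a subsequence along which the values at the countably many atoms converge too, and dominated convergence then gives a limit in $\HH$.

In case a) the limit exists by definition, with $\beta=\Psi\circ(X^*_t)^{-1}$ and $z=\Psi(x)$. In case b) there is nothing to prove. In the other two cases we use Rademacher's theorem and the fact that $X^*_t$ is bi-Lipschitz. In case c), $K(t,u^*_t,\cdot,\cdot)$ is differentiable at $(X^*_t(x),X^*_t(y))$ for $\mu_0\otimes\mu_0$-a.e.\ $(x,y)$. In case d), $b(t,u^*_t,\cdot)$ is differentiable at $X^*_t(x)$ and $K(t,u^*_t,\cdot)$ is differentiable at $X^*_t(x)-X^*_t(y)$ for $\mu_0^{ac}\otimes\mu_0$-a.e.\ $(x,y)$. Fubini's theorem and dominated convergence in $y$ give the limit for $\mu_0^{ac}$-a.e.\ $x$.
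\end{proof}

\subsection{The limit equation}

Let $\mathcal R$ be the space of uniform limits of step functions $[0,T]\to\HH$, with the supremum norm. It contains $\mathcal C:=C([0,T];\HH)$. Let $\LL:=L^2(0,T;\HH)$, and write $(Iz)_t:=\int_0^tz_s\,ds$. For $\Psi\in\mathcal R$ set $(N_n\Psi)_t:=\int_0^tF_{\rho_n}(s,\Psi_s)\,ds$. Then $N_n0=0$ and
\begin{equation}\label{eq:volt}
\|(N_n\Psi)_t-(N_n\Psi')_t\|\le\int_0^t\ell(s)\|\Psi_s-\Psi'_s\|\,ds .
\end{equation}

\begin{proposition}\label{prop:blow}
Assume \eqref{C}. After passing to a subsequence of $(\rho_n)$, the following statements hold.
\begin{enumerate}[i)]
\item For every $\Psi\in\mathcal R$, $N_n\Psi$ converges uniformly to a limit $N\Psi$. Moreover, $F_{\rho_n}(\cdot,\Psi_\cdot)$ converges weakly in $\LL$ to an element $\dot N\Psi$ with $N\Psi=I\dot N\Psi$.
\item For every $Z\in\mathcal R$, the equation $\Psi=Z+N\Psi$ has a unique solution $SZ\in\mathcal R$. The map $S$ is Lipschitz, $S0=0$, and $S(\mathcal C)\subset\mathcal C$.
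\item If $\Psi^n=Z^n+N_n\Psi^n$ and $Z^n\to Z$ in $\mathcal R$, then $\Psi^n\to SZ$ in $\mathcal R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Pi_m$ be finite-rank orthogonal projections increasing to the identity of $\HH$, and let $\Psi$ be constant in time. By \eqref{C} and dominated convergence,
\[
\int_0^T\sup_n\|(1-\Pi_m)F_{\rho_n}(s,\Psi)\|\,ds\xrightarrow[m\to\infty]{}0 .
\]
The equicontinuous curves $N_n\Psi$ therefore take values in one compact subset of $\HH$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges uniformly for all $\Psi$ in a countable dense subset of $\HH$. By \eqref{eq:volt}, the convergence extends to all constant $\Psi$, hence to step functions, hence to $\mathcal R$. The integrands are bounded in $\LL$ because $\ell\in L^2$, and their primitives converge, so they converge weakly. This proves i).

The limit $N$ satisfies \eqref{eq:volt}, so ii) follows from Picard iteration and Gr\"onwall's lemma. For iii), put $\Psi=SZ$ and apply Gr\"onwall's lemma to
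\[
\Psi^n-\Psi=(Z^n-Z)+(N_n\Psi-N\Psi)+(N_n\Psi^n-N_n\Psi).\qedhere
\]
\end{proof}

The operators $N$ and $S$ are not linear in general.

\section{Pontryagin maximum principle}\label{sec:pmp}

In this section $u^*$ is a local minimizer satisfying \eqref{C}, and $(\rho_n)$ is the subsequence of Proposition~\ref{prop:blow}. By Proposition~\ref{prop:C}, this covers directionally differentiable fields. By compactness of the curve $\mu^*$, the functions $\mcJ$, $g$ and $L(s,v,\cdot)$ have a common Lipschitz constant on the balls of some fixed radius centred at the measures $\mu^*_t$. Write $\hat L_t(X):=L(t,u^*_t,X_\#\mu_0)$. For $a\in\R$ and $\eta\in\mathcal C$ define
\begin{gather*}
\mathsf j(\eta):=\hat\mcJ^\circ(X^*_T;\eta_T)+\int_0^T\hat L_t^\circ(X^*_t;\eta_t)\,dt,\qquad
\mathsf g(\eta):=\max_{t\in\mathcal A}\hat g^\circ(X^*_t;\eta_t),\\
\sM(a,\eta):=\max\{a+\mathsf j(\eta),\ \mathsf g(\eta)\},
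\end{gather*}
where $\mathsf g$ is omitted if $\mathcal A=\emptyset$. The generalized derivatives that we integrate are measurable in $t$, since their definitions can be restricted to countable sets. The functional $\sM$ is sublinear and Lipschitz on $\R\times\mathcal C$.

\subsection{Diffusive perturbation}

For $v\in U$, the functions
\[
\Delta F_v(t):=F(t,v,X^*_t)-F(t,u^*_t,X^*_t),\qquad\Delta L_v(t):=L(t,v,\mu^*_t)-L(t,u^*_t,\mu^*_t)
\]
are integrable. Let $\TT_t:=\{\beta\circ X^*_t:\beta\in\Tan_{\mu^*_t}\}$. We denote by $\mcV\subset\R\times\LL$ the convex cone of pairs
\begin{equation}\label{eq:cone}
(a,z)=\Big(\sum_i\int_0^T\theta_i\,\Delta L_{v_i}\,dt,\ \ z^0+z^1\Big),\qquad z^1:=\sum_i\theta_i\,\Delta F_{v_i}.
\end{equation}
Here the sums are finite, $v_i\in U$, the $\theta_i\in L^\infty(0,T)$ are non-negative with $\theta_i\Delta F_{v_i}\in\LL$, and $z^0\in\LL$ satisfies $z^0_t\perp\TT_t$ for a.e.\ $t$. The term $z^0$ is not produced by any control. It can be included because, at first order, it only relabels the agents.

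\begin{proposition}\label{prop:var}
For every $(a,z)\in\mcV$ we have $\sM(a,SIz)\ge0$.
\end{proposition}
\begin{proof}
{\bf Step 1} (Perturbed controls). Let $n$ be so large that $\rho_n\sum_i\theta_i\le1$. Divide $[0,T]$ into $m$ equal intervals. In each of them, say $B$, choose disjoint subintervals of lengths $\rho_n\int_B\theta_i$, and let $E_i$ be the union of those with index $i$. The functions $\one_{E_i}-\rho_n\theta_i$ are bounded by $1$, and their primitives are bounded by $T/m$. Approximating $\varphi$ in $L^1$ by step functions, we see that for $m$ large
\begin{equation}\label{eq:chatter}
\sup_t\Big\|\int_0^t(\one_{E_i}-\rho_n\theta_i)\,\varphi\,ds\Big\|\le\rho_n^2\qquad\text{for }\varphi=\Delta F_{v_i}\text{ and }\varphi=\Delta L_{v_i}.
\end{equation}
Let $u^n:=v_i$ on $E_i$ and $u^n:=u^*$ outside $E^n:=\bigcup_iE_i$. Since $|E^n|=O(\rho_n)$, we have $u^n\to u^*$ in $L^2$.

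For $Z\in\mathcal R$, let $Y^n[Z]$ be the solution of
\[
Y_t=\id+\rho_nZ_t+\int_0^tF(s,u^n_s,Y_s)\,ds ,
\]
so that $Y^n[0]=X^{u^n}$. The quotient $\Psi^n:=(Y^n[Z]-X^*)/\rho_n$ satisfies
\[
\Psi^n_t=Z_t+\frac1{\rho_n}\sum_i\int_0^t\one_{E_i}\Delta F_{v_i}\,ds+\int_0^t\frac{F(s,u^n_s,X^*_s+\rho_n\Psi^n_s)-F(s,u^n_s,X^*_s)}{\rho_n}\,ds .
\]
The second term tends to $Iz^1$ uniformly by \eqref{eq:chatter}, so $\Psi^n$ is bounded by Gr\"onwall's lemma. The last term differs from $(N_n\Psi^n)_t$ by at most $2\|\Psi^n\|_\infty\int_{E^n}\ell$, which tends to $0$. Proposition~\ref{prop:blow} gives
\begin{equation}\label{eq:exp}
Y^n[Z]=X^*+\rho_nS(Z+Iz^1)+o(\rho_n)\qquad\text{in }\mathcal R.
\end{equation}

{\bf Step 2} (Relabelling). We claim that, for $Z=Iz^0$,
\begin{equation}\label{eq:relabel}
\sup_t\dW\big((Y^n[Z]_t)_\#\mu_0,\mu^{u^n}_t\big)=o(\rho_n).
\end{equation}
Suppose first that $Z=\sum_j\one_{[t_j,T]}\,\sigma_j$ is a finite sum, with distinct $t_j\in(0,T)$ and $\sigma_j\perp\TT_{t_j}$. Between the jumps, $Y^n[Z]$ solves the state equation with control $u^n$. By \eqref{eq:exp}, its left limit at $t_j$ is $X^*_{t_j}+\rho_n\Psi_j+o(\rho_n)$, with $\Psi_j\in\HH$ independent of $n$. By Lemma~\ref{lem:sol}, the jump $\rho_n\sigma_j$ changes its law by $o(\rho_n)$. Lemma~\ref{lem:stab} then yields \eqref{eq:relabel}.

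We have $\|Y^n[Z]-Y^n[Z']\|_\infty\le\rho_n\exp(\|\ell\|_{L^1})\|Z-Z'\|_\infty$, so \eqref{eq:relabel} passes to uniform limits of such sums. It remains to see that $Iz^0$ is such a limit. We may assume $z^0_t\perp\TT_t$ for all $t$. For the partition of $[0,T]$ into $m$ equal intervals $B$, continuity of translations in $L^1$ gives $\sum_B|B|^{-1}\int_B\int_B\|z^0_s-z^0_t\|\,ds\,dt\to0$ as $m\to\infty$. Hence there are interior points $t_B\in B$ with $\sum_B\int_B\|z^0_s-z^0_{t_B}\|\,ds\to0$. Then $\sum_B\one_{[t_B,T]}\,|B|\,z^0_{t_B}\to Iz^0$ uniformly.

{\bf Step 3} (Optimality). Let $\Psi:=SIz\in\mathcal C$. By \eqref{eq:exp} and \eqref{eq:relabel},
\[
\sup_t\dW\big(\mu^{u^n}_t,(X^*_t+\rho_n\Psi_t)_\#\mu_0\big)=o(\rho_n).
\]
In particular $u^n\in\mathcal U_{ad}$ for large $n$. Using \eqref{eq:chatter} and $|E^n|\to0$, we obtain
\[
J(u^n)-J(u^*)=\rho_na+\hat\mcJ(X^*_T+\rho_n\Psi_T)-\hat\mcJ(X^*_T)+\int_0^T\big(\hat L_t(X^*_t+\rho_n\Psi_t)-\hat L_t(X^*_t)\big)dt+o(\rho_n).
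\]
By Fatou's lemma, $\limsup_n(J(u^n)-J(u^*))/\rho_n\le a+\mathsf j(\Psi)$.

Suppose that $a+\mathsf j(\Psi)<0$. Then $u^n$ is not feasible for large $n$, so there are times $t_n$ with $g(\mu^{u^n}_{t_n})>0\ge g(\mu^*_{t_n})$. Along a subsequence $t_n\to t$, and $t\in\mathcal A$ by continuity. Moreover,
\[
0<\hat g(X^*_{t_n}+\rho_n\Psi_t)-\hat g(X^*_{t_n})+o(\rho_n).
\]
Thus $\hat g^\circ(X^*_t;\Psi_t)\ge0$, and $\mathsf g(\Psi)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pmp}}

{\bf Step 1} (Choice of the co-state). On the Hilbert space $\R\times\LL$ define
\[
V(a,z):=\inf_{(a',z')\in\mcV}\sM\big(a+a',SI(z+z')\big).
\]
This is an infimum of equi-Lipschitz functions, and $V(0,0)=0$ by Proposition~\ref{prop:var}. Hence $V$ is finite and Lipschitz. A continuous function on a Hilbert space has a proximal subgradient at a dense set of points \cite[Chapter 1, Theorem 3.1]{CLSW}. Fix any such point $(\bar a,\bar z)$ and a proximal subgradient $(\alpha,-P)\in\R\times\LL$ there. For some $M>0$ and all small $(a,z)$,
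\begin{equation}\label{eq:prox}
V(\bar a+a,\bar z+z)\ge V(\bar a,\bar z)+\alpha a-\inner{P,z}_\LL-M\big(a^2+\|z\|_\LL^2\big).
\end{equation}

\medskip\noindent
{\bf Step 2} (Maximization and tangency). Let $(a,z)\in\mcV$ and $s>0$. Since $\mcV$ is a convex cone, $V(\bar a-sa,\bar z-sz)\le V(\bar a,\bar z)$. Letting $s\searrow0$ in \eqref{eq:prox} gives
\begin{equation}\label{eq:polar}
\inner{P,z}_\LL\le\alpha a\qquad\forall(a,z)\in\mcV.
\end{equation}
In \eqref{eq:cone} take $z^0=0$, a single $v$, and $\theta=\one_A$, where $A$ is any measurable set on which $\Delta F_v$ is bounded. We get $\inner{P_t,\Delta F_v(t)}\le\alpha\Delta L_v(t)$ for a.e.\ $t$. The exceptional set can be chosen common to a countable dense set of $v$, and then to all $v$ by continuity. This is the maximization condition.

Next, let $z^0_t$ be the orthogonal projection of $P_t$ on $\TT_t^\perp$. It is measurable, because $\TT_t$ is the closed span of countably many vectors $\nabla\psi_j\circ X^*_t$ that depend continuously on $t$. Applying \eqref{eq:polar} to $(0,z^0)$ gives $\|z^0\|^2_\LL\le0$. Hence $p_t\in\Tan_{\mu^*_t}$ for a.e.\ $t$.

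\medskip\noindent
{\bf Step 3} (Adjoint inequality). We prove that, for all $a\in\R$ and $\eta\in I(\LL)$,
\begin{equation}\label{eq:adjineq}
\alpha a-\inner{P,\dot\eta}_\LL\le\sM(a,\eta)+\mathsf h(\eta),\qquad\mathsf h(\eta):=\int_0^T(-\mcH_t)^\diamond(X^*_t;\eta_t)\,dt.
\end{equation}
Given $s>0$, choose $(a',z')\in\mcV$ such that $\Psi:=SI(\bar z+z')$ satisfies $\sM(\bar a+a',\Psi)\le V(\bar a,\bar z)+s^2$. Set
\[
z:=s\dot\eta-\dot N(\Psi+s\eta)+\dot N\Psi .
\]
Then $\Psi+s\eta=I(\bar z+z+z')+N(\Psi+s\eta)$, that is, $\Psi+s\eta=SI(\bar z+z+z')$. Since $\sM$ is sublinear,
\begin{equation}\label{eq:upper}
V(\bar a+sa,\bar z+z)\le V(\bar a,\bar z)+s^2+s\,\sM(a,\eta).
\end{equation}
By Proposition~\ref{prop:blow}.i), $\|z\|_\LL\le s(\|\dot\eta\|_\LL+\|\ell\|_{L^2}\|\eta\|_\infty)$, and
\[
\inner{P,z}_\LL-s\inner{P,\dot\eta}_\LL=\lim_n\int_0^T\big\langle-P_t,\,F_{\rho_n}(t,\Psi_t+s\eta_t)-F_{\rho_n}(t,\Psi_t)\big\rangle\,dt\le s\,\mathsf h(\eta).
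\]
The last inequality follows from Fatou's lemma, with the integrable bound $s\,\ell(t)\|P_t\|\|\eta_t\|$. Neither estimate depends on $\Psi$. We insert them in \eqref{eq:prox}, compare with \eqref{eq:upper}, divide by $s$ and let $s\searrow0$. This gives \eqref{eq:adjineq}.

\medskip\noindent
{\bf Step 4} (Multipliers). The right-hand side of \eqref{eq:adjineq} is sublinear and continuous on $\R\times\mathcal C$. By the Hahn--Banach theorem, the left-hand side extends to a linear functional on $\R\times\mathcal C$ with the same bound. By the sum and maximum rules for continuous convex functions, this extension has the form
\[
\tau\big(a+\Lambda_\mcJ(\eta)+\Lambda_L(\eta)\big)+(1-\tau)\Lambda_g(\eta)+\Lambda_h(\eta),\qquad\tau\in[0,1].
\]
The linear functionals $\Lambda_\mcJ$ and $\Lambda_L$ are dominated by the two terms of $\mathsf j$, while $\Lambda_g\le\mathsf g$ and $\Lambda_h\le\mathsf h$. If $\mathcal A=\emptyset$, then $\tau=1$ and we set $\lambda:=0$. Taking $\eta=0$ shows that $\tau=\alpha$.

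Clearly $\Lambda_\mcJ(\eta)=\inner{\xi_\mcJ,\eta_T}$ with $\xi_\mcJ\in\partial\hat\mcJ(X^*_T)$. The functionals $\Lambda_L$ and $\Lambda_h$ are bounded by $\int\varrho(t)\|\eta_t\|\,dt$ for some positive $\varrho\in L^1$. They extend, with their upper bounds, to $L^1(\varrho\,dt;\HH)$. Hence
\[
\Lambda_L(\eta)=\int_0^T\inner{\xi_L(t),\eta_t}\,dt,\qquad\Lambda_h(\eta)=-\int_0^T\inner{q_t,\eta_t}\,dt,
\]
with $\xi_L,q\in L^1(0,T;\HH)$. Testing the bounds with $\eta=\one_A\eta_0$, for $A$ measurable and $\eta_0$ in a countable dense subset of $\HH$, gives $\xi_L(t)\in\partial\hat L_t(X^*_t)$ and $q_t\in\partial^\diamond\mcH_t(X^*_t)$ a.e.

The set $\mathcal K:=\{(t,\xi):t\in\mathcal A,\ \xi\in\partial\hat g(X^*_t)\}$ is compact and metrizable when $\HH$ carries its weak topology. For $\eta\in\mathcal C$, the function $(t,\xi)\mapsto\inner{\xi,\eta_t}$ is continuous on $\mathcal K$, with maximum $\mathsf g(\eta)$. By the Hahn--Banach and Riesz theorems, $\Lambda_g(\eta)=\int\inner{\xi,\eta_t}\,d\pi(t,\xi)$ for a probability measure $\pi$ on $\mathcal K$. Let $\lambda$ be $1-\alpha$ times the first marginal of $\pi$, and let $\xi_g(t)$ be the barycentre of the disintegration of $\pi$ at $t$. Then $\xi_g(t)\in\partial\hat g(X^*_t)$, since this set is closed and convex. Non-triviality and complementary slackness hold by construction.

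We have shown that, for all $\eta\in I(\LL)$,
\[
-\int_0^T\inner{P_t,\dot\eta_t}\,dt=\alpha\inner{\xi_\mcJ,\eta_T}+\int_0^T\inner{\alpha\xi_L(t)-q_t,\eta_t}\,dt+\int_{[0,T]}\inner{\xi_g(t),\eta_t}\,d\lambda(t).
\]
Composing $\xi_\mcJ,\xi_L,\xi_g$ with the inverse flow gives the required selections $\zeta_\mcJ,\zeta_L,\zeta_g$, by Lemma~\ref{lem:lift}. Writing $\eta=I\dot\eta$ and using Fubini's theorem, we obtain \eqref{eq:adj} for a.e.\ $t$. The right-hand side of \eqref{eq:adj} is a representative of $P$ of bounded variation.\qed

\section{Loss of graph concentration}\label{sec:loss}

\subsection{Oscillating drifts}

Fix a unit vector $\ee\in\R^d$. A \emph{drift} is a bounded field $f^0[\mu](t,x)$, defined for $t\in[0,4]$, that satisfies [A\ref{A1}], does not depend on $u$, and vanishes for $t\notin[0,1]\cup[2,3]$. For $\kappa\ge0$, let $R_\kappa$ be its flow from time $0$ to time $3$, started from $\mu_0$, when all agents are translated by $\kappa\ee$ during $[1,2]$.

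\begin{definition}\label{def:osc}
The drift is \emph{oscillating} if $R_0=\id$ and there is $c>0$ with the following property. For every sequence of positive numbers $\kappa_n\to0$, and every uniformly bounded and equi-Lipschitz sequence $h_n:\R^d\to\R^d$,
\begin{equation}\label{eq:osc}
\liminf_n\frac{\dW\big((G_n)_\#\mu_0,\mu_0\big)}{\kappa_n}\ge c,\qquad\text{where }G_n:=(\id+\kappa_nh_n)\circ R_{\kappa_n}.
\end{equation}
\end{definition}

The constant $c$ must not depend on the bounds for $h_n$. A small translation thus leaves a first-order trace on the measure that no regular displacement can erase.

\begin{proposition}\label{prop:reduction}
If one of the four classes contains an oscillating drift, then it contains a problem as in the last assertion of Theorem~\ref{thm:class}.
\end{proposition}
\begin{proof}
Let $\vartheta:[0,4]\to[0,1]$ be continuous, supported in $[1,2]$ and not identically zero. Let $\mathcal B=-\mathcal B$ be a countable set of fields, bounded by $1$ and $1$-Lipschitz, whose span is dense in $\HH$. Let $(b_j)_{j\ge1}$ list each element of $\mathcal B$ infinitely often. Take $T=4$, $U=[0,1]$ and $f:=f^0+u\,b(t,x)$, where
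\[
b(t,\cdot):=\vartheta(t)\ee\quad\text{for }t<3,\qquad b(t,\cdot):=b_j\quad\text{for }4-2^{1-j}\le t<4-2^{-j}.
\]
This field is in the same class as $f^0$. For a control $u$ put $r:=\int_0^4u$ and $\kappa:=\int_0^4\vartheta u\le r$. The flow on $[3,4]$ is $\id+h$, with $|h|\le r$ and $\Lip(h)\le\exp(r)-1$, and $\mu^u_4=((\id+h)\circ R_\kappa)_\#\mu_0$. For $s>0$ define
\[
\epsilon(s):=\sup\Big\{\frac{(c\kappa-\dW(\mu^u_4,\mu_0))^+}{r}\ :\ u\text{ such that }0<r\le s\Big\}\in[0,c].
\]
This function is non-decreasing, and $\epsilon(0^+)=0$. Otherwise there would be $\delta>0$ and controls $u^n$ with $r_n\to0$ and $c\kappa_n-\dW(\mu^{u^n}_4,\mu_0)\ge\delta r_n$. Then $\kappa_n\le r_n\le c\kappa_n/\delta$. The corresponding maps $h/\kappa_n$ would be uniformly bounded and equi-Lipschitz, while $\dW(\mu^{u^n}_4,\mu_0)\le(c-\delta)\kappa_n$, contradicting \eqref{eq:osc}.

Set $\omega(u):=u^2+\int_0^{2u}\epsilon(4s)\,ds$. This function is convex, $\omega(u)=o(u)$ as $u\searrow0$, and $\omega(u)\ge u^2+u\,\epsilon(4u)$. Take
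\[
L(t,u):=\omega(u)-c\,\vartheta(t)u,\qquad\mcJ:=\dW(\cdot,\mu_0),\qquad g\equiv-1.
\]
We have $J(0)=0$. For $r>0$, Jensen's inequality gives
\[
J(u)\ge\dW(\mu^u_4,\mu_0)-c\kappa+4\omega(r/4)\ge r^2/4 .
\]
Hence $u^*=0$ is the unique global minimizer.

Suppose that it is a graph extremal. Then $\lambda=0$, $\alpha=1$ and $\zeta_L=0$. Thus $P$ is absolutely continuous, and $\|\dot P_t\|=\|q_t\|\le\ell(t)\|P_t\|$. Dividing the maximization condition by $v$ and letting $v\searrow0$, we find
\begin{equation}\label{eq:switch}
\inner{P_t,b(t,X^*_t(\cdot))}\le-c\,\vartheta(t)\qquad\text{for a.e. }t.
\end{equation}
On $[3,4]$ we have $X^*_t=\id$, and each element of $\mathcal B$ is used on intervals accumulating at $t=4$. By continuity, $\inner{P_4,b'}\le0$ for all $b'\in\mathcal B$, and so $P_4=0$. Gr\"onwall's lemma gives $P\equiv0$, which contradicts \eqref{eq:switch} on $\{\vartheta>0\}$.
\end{proof}

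\subsection{Measures with a singular continuous part}

The following lemma is proved in Appendix~\ref{app}. It provides a Lipschitz function that, at every small scale, is nearly affine around most points, but whose slopes have no convergent subsequence.

\begin{lemma}\label{lem:phi}
Assume $\mu_0^{sc}\ne0$. There are a unit vector $\ee$, a constant $c_0>0$, scales $r_n\searrow0$, open sets $O_n$ with $\mu_0(O_n)\to0$, and functions $\phi_n\in C_c^\infty(\R^d)$ with $|\nabla\phi_n|\le\frac12$ converging uniformly to a function $\phi$, such that:
\begin{enumerate}[i)]
\item $\liminf_n\int|\partial_\ee\phi_n-s|^2\,d\mu_0\ge c_0$ for every $s\in L^2(\mu_0;\R)$;
\item if $r_{n+1}\le r\le r_n$, $x\notin O_n$ and $|z|\le nr$, then $|\phi(x+z)-\phi(x)-\nabla\phi_n(x)\cdot z|\le r/n$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:sc}
If $\mu_0^{sc}\ne0$, then $\mcF_{\rm loc}$ contains an oscillating drift.
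\end{proposition}
\begin{proof}
For $t\in[0,1]$, the map $\Theta_t:=\id+t\phi\,\ee$ is a bijection with a $2$-Lipschitz inverse. Define the $1$-Lipschitz drift
\[
f^0(t,\cdot):=(\phi\circ\Theta_t^{-1})\,\ee\quad\text{on }[0,1],\qquad f^0(t,\cdot):=-(\phi\circ\Theta_{3-t}^{-1})\,\ee\quad\text{on }[2,3].
\]
Its flows on these intervals are $\Theta_1$ and $\Theta_1^{-1}$. Hence $R_\kappa(x)=\Theta_1^{-1}(\Theta_1(x)+\kappa\ee)=x+\delta_\kappa(x)\ee$, where
\begin{equation}\label{eq:delta}
\delta_\kappa(x)+\phi(x+\delta_\kappa(x)\ee)-\phi(x)=\kappa,\qquad|\delta_\kappa|\le2\kappa .
\end{equation}

Let $\kappa_n$ and $h_n$ be as in Definition~\ref{def:osc}. For large $n$ choose $m_n$ with $r_{m_n+1}\le\kappa_n\le r_{m_n}$, so that $m_n\to\infty$. Put $\xi_n:=\nabla\phi_{m_n}$ and $s_n:=\xi_n\cdot\ee$. We pass to a subsequence that realizes the lower limit in \eqref{eq:osc}, along which $h_n\to h$ locally uniformly and $\xi_n\rightharpoonup\xi$ in $\HH$. Let $s:=\xi\cdot\ee$, and note that $|s_n|,|s|\le\frac12$.

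By \eqref{eq:delta} and Lemma~\ref{lem:phi}.ii), $(1+s_n)\delta_{\kappa_n}/\kappa_n=1+O(1/m_n)$ outside $O_{m_n}$. The maps $(G_n-\id)/\kappa_n$ are uniformly bounded, so Lemma~\ref{lem:phi}.ii) applies to $z=G_n(x)-x$ as well. Setting $D_n:=\ee/(1+s_n)+h$, we obtain by bounded convergence
\[
\frac{G_n-\id}{\kappa_n}-D_n\to0,\qquad\frac{\phi\circ G_n-\phi}{\kappa_n}-\xi_n\cdot D_n\to0\qquad\text{in }L^2(\mu_0).
\]
If $\chi$ is a convex combination of the $\phi_m$, then $\chi-\phi$ is $1$-Lipschitz. Therefore
\[
\frac{\dW((G_n)_\#\mu_0,\mu_0)}{\kappa_n}\ge\int\frac{(\chi-\phi)\circ G_n-(\chi-\phi)}{\kappa_n}\,d\mu_0=\int(\nabla\chi-\xi_n)\cdot D_n\,d\mu_0+o(1).
\]
By Mazur's lemma, $\nabla\chi$ can be taken arbitrarily close to $\xi$ in $\HH$, and the $D_n$ are uniformly bounded. Also, $\xi-\xi_n$ tends to zero against the fixed field $h+\ee/(1+s)$. The lower limit in \eqref{eq:osc} is thus at least
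\[
\liminf_n\int(s-s_n)\Big(\frac1{1+s_n}-\frac1{1+s}\Big)d\mu_0=\liminf_n\int\frac{(s-s_n)^2}{(1+s_n)(1+s)}\,d\mu_0\ge\frac49c_0.\qedhere
\]
\end{proof}

\subsection{Measures with an absolutely continuous part}

On an absolutely continuous part, Rademacher's theorem excludes a local construction. We use the non-local term instead, to detect the size $\kappa$ of the translation and respond with a wave of comparable wavelength. A single atom is enough to detect $\kappa$.

\begin{proposition}\label{prop:ac}
If $\mu_0^{ac}\ne0$, then $\mcF_{\rm all}$ contains an oscillating drift. If $\mu_0$ also has an atom, then so does $\mcF_{\rm pair}$.
\end{proposition}
\begin{proof}
{\bf Step 1} (The drifts). Let $M:=\mu_0^{ac}(\R^d)$ and $\varepsilon:=M/400$, and let $\ee$ be any unit vector. Let $\beta_j:\R\to[0,1]$ be the continuous function that equals $1$ at $2^{-j}$, vanishes outside $(2^{-j-1},2^{1-j})$, and is affine on $[2^{-j-1},2^{-j}]$ and on $[2^{-j},2^{1-j}]$. For an integer $j_0$ set
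\[
w(r,x):=\sum_{j\ge j_0}\beta_j(r)\,2^{-j}\cos(2^jx\cdot\ee).
\]
This function is $3$-Lipschitz in $r$ and $1$-Lipschitz in $x$. It satisfies $|w(r,x)|\le|r|$ and vanishes for $r\notin(0,2^{1-j_0})$.

For the first assertion take $j_0=0$ and, for $t\in[2,3]$,
\[
f^0[\mu](t,x):=\varepsilon\,w\Big(\int y\cdot\ee\,d(\mu-\mu_0)(y),\,x\Big)\ee .
\]
For the second, let $y_0$ be an atom, of mass $m$. Choose $j_0$ with $\mu_0(\{0<|y-y_0|<2^{2-j_0}\})\le\varepsilon m$, and set, for $t\in[2,3]$,
\[
f^0[\mu](t,x):=\frac\varepsilon m\Big(\int w(|y-y_0|,x)\,d(\mu-\mu_0)(y)\Big)\ee .
\]
This field is in $\mcF_{\rm pair}$, since the integral against $\mu_0$ is a Lipschitz function of $x$ that can be included in the kernel. In both cases $f^0:=0$ at other times. As $f^0[\mu_0]=0$, we have $R_0=\id$.

{\bf Step 2} (Expansion of the flow). We claim that, for $0<\kappa\le2^{-j_0}$ and all $x$,
\begin{equation}\label{eq:R}
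\big|R_\kappa(x)-x-\kappa\ee-\varepsilon\,w(\kappa,x+\kappa\ee)\ee\big|\le30\varepsilon^2\kappa .
\end{equation}
Let $X_t$ be the flow, so that $X_2=\id+\kappa\ee$, and put $D(t):=\sup_x|X_t(x)-X_2(x)|$ for $t\in[2,3]$. As long as $D(t)\le\kappa$,
\begin{equation}\label{eq:speed}
\big|\dot X_t(x)-\varepsilon\,w(\kappa,x+\kappa\ee)\ee\big|\le4\varepsilon D(t)+6\varepsilon^2\kappa .
\end{equation}
For the first drift, this holds because the first argument of $w$ is within $D(t)$ of $\kappa$. For the second, the atom contributes $\varepsilon\,w(|X_t(y_0)-y_0|,X_t(x))\ee$, to which the same remark applies. Agents starting at distance at least $2^{2-j_0}$ from $y_0$ contribute nothing, as they have moved by at most $2\kappa$. The remaining agents have mass at most $\varepsilon m$ and contribute at most $6\varepsilon^2\kappa$.

By \eqref{eq:speed}, $|\dot X_t|\le6\varepsilon\kappa<\kappa$ as long as $D(t)\le\kappa$. Hence $D\le6\varepsilon\kappa$ on all of $[2,3]$, and integrating \eqref{eq:speed} gives \eqref{eq:R}.

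{\bf Step 3} (Lower bound). Let $\kappa_n$ and $h_n$ be as in Definition~\ref{def:osc}. For large $n$ choose $j=j_n>j_0$ with $\beta_j(\kappa_n)\ge\frac12$, and put $l_n:=2^{-j}$, so that $\kappa_n\le\frac32l_n$. We pass to a subsequence that realizes the lower limit in \eqref{eq:osc}, along which $(\kappa_n/l_n)\,h_n\cdot\ee$ converges locally uniformly to a function $h$. Let $\tau_n(x):=(x\cdot\ee+\kappa_n)/l_n$ and
\[
W_n:=\frac{w(\kappa_n,x+\kappa_n\ee)}{l_n}=2\beta_{j-1}(\kappa_n)\cos\frac{\tau_n}2+\beta_j(\kappa_n)\cos\tau_n+\frac12\beta_{j+1}(\kappa_n)\cos2\tau_n .
\]
Then $|W_n|\le\frac32$. By \eqref{eq:R}, $|G_n\cdot\ee/l_n-\tau_n-h-\varepsilon W_n|\le45\varepsilon^2+o(1)$ locally uniformly, and so
\begin{equation}\label{eq:phase}
\big|\exp(\ii\,G_n\cdot\ee/l_n)-\exp(\ii h+\ii\tau_n)(1+\ii\varepsilon W_n)\big|\le47\varepsilon^2+o(1).
\end{equation}
Let $\chi\in C^1_c(\R^d;\mathbb C)$ with $|\chi|\le1$. The function $\psi_n(x):=l_n\chi(x)\exp(\ii\,x\cdot\ee/l_n)$ has Lipschitz constant at most $1+o(1)$, whence
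\[
\Big|\int\frac{\psi_n\circ G_n-\psi_n}{l_n}\,d\mu_0\Big|\le(1+o(1))\frac{\dW((G_n)_\#\mu_0,\mu_0)}{l_n}.
\]
We have $\chi\circ G_n\to\chi$ uniformly. Thus $\mu_0^s:=\mu_0-\mu_0^{ac}$ contributes at most $2\int|\chi|\,d\mu_0^s+o(1)$ to the integral. On $\mu_0^{ac}$ we use \eqref{eq:phase} and the Riemann--Lebesgue lemma. The only term of frequency zero in $\exp(\ii\tau_n)(1+\ii\varepsilon W_n)$ is $\ii\varepsilon\beta_j(\kappa_n)/2$. Therefore
\[
\liminf_n\frac{\dW((G_n)_\#\mu_0,\mu_0)}{l_n}\ge\frac\varepsilon4\Big|\int\chi\exp(\ii h)\,d\mu_0^{ac}\Big|-47\varepsilon^2-2\int|\chi|\,d\mu_0^s .
\]
Let $\chi$ tend in $L^1(\mu_0)$ to $\one_B\exp(-\ii h)$, where $B$ carries $\mu_0^{ac}$ and $\mu_0^s(B)=0$. The right-hand side tends to $\varepsilon M/4-47\varepsilon^2\ge\varepsilon M/8$. Hence \eqref{eq:osc} holds with $c=\varepsilon M/12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

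The three conditions are sufficient by cases d), c) and b) of Proposition~\ref{prop:C}, together with Theorem~\ref{thm:pmp}.

For necessity, by Proposition~\ref{prop:reduction} it is enough to find an oscillating drift in the class. If $\mu_0^{sc}\ne0$, Proposition~\ref{prop:sc} gives one in $\mcF_{\rm loc}$, hence in all four classes. Suppose that $\mu_0^{sc}=0$. If the condition in ii) fails, then $\mu_0^{ac}\ne0$ and $\mu_0$ has an atom. If the condition in iii) fails, then $\mu_0^{ac}\ne0$. Proposition~\ref{prop:ac} covers both cases.\qed

\appendix
\section{A Lipschitz function with oscillating slopes}\label{app}

We use the following known result.

\begin{proposition}[Width functions]\label{prop:width}
Let $\nu\ne0$ be a finite measure on $\R^d$, singular with respect to the Lebesgue measure. There are a compact set $E$ with $\nu(E)>0$, a unit vector $\ee$, a constant $\Lambda$, and functions $w_k\in C^\infty(\R^d)$ such that $w_k\to0$ uniformly, $|\nabla w_k|\le\Lambda$ on $\R^d$, and $\partial_\ee w_k=1$ on $E$.
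\end{proposition}

Indeed, by the theorem of De Philippis and Rindler \cite{DPR}, the decomposability bundle of $\nu$ is a proper subspace $\nu$-a.e. On a set of positive measure it therefore meets some fixed closed cone only at the origin. Then \cite[Lemma 7.5]{AM} provides a compact cone-null set $E$ of positive measure, and \cite[Lemma 4.12]{AM} provides the $w_k$. These statements are collected in \cite[Proposition 2.1 and Lemmas 2.2, 2.5, 2.6]{DM}; see also \cite{ABM}.

Summing width functions at separated scales is the usual way to construct non-differentiable functions \cite{AM}. Here we change the slope on only a small portion of the mass at each scale, and keep it mixed on the rest.

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
{\bf Step 1} (Reductions). Apply Proposition~\ref{prop:width} to $\mu_0^{sc}$. The stated properties survive convex combinations of tails of $(w_k)$. By weak compactness, Mazur's lemma and Egorov's theorem, we may therefore shrink $E$ and assume that $\nabla w_k\to W$ uniformly on $E$, where $|W|\le\Lambda$.

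For each coordinate, choose a countable dense set of levels whose hyperplanes are $\mu_0$-null. By inner regularity, we may also assume that $E$ avoids these hyperplanes and the atoms of $\mu_0$, and is still compact with $\mu_0(E)>0$. Finite grids of such hyperplanes divide $E$ into relatively clopen cells of arbitrarily small diameter. Since $E$ contains no atom, the masses of the cells are uniformly small too. Let $\mathcal P_0=\{E\},\mathcal P_1,\mathcal P_2,\dots$ be nested partitions of this kind, with all diameters and masses in $\mathcal P_j$ at most $1/j$ for $j\ge1$.

{\bf Step 2} (A slowly changing sequence of sets). Let $B_0:=\emptyset$. For $j\ge1$, a suitable union of cells of a much finer partition is a clopen set $B_j\subset E$ with
\[
\sum_{Q\in\mathcal P_j}\big|\mu_0(B_j\cap Q)-\tfrac12\mu_0(Q)\big|\le\frac1j .
\]
As the partitions are nested, this inequality also holds with $B_{j+1}$ in place of $B_j$. We pass from $B_j$ to $B_{j+1}$ by treating the cells $Q\in\mathcal P_j$ one at a time, first removing $B_j\cap Q$ and then adding $B_{j+1}\cap Q$. Each intermediate set satisfies the inequality with $2/j$ on the right.

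Listing all these sets in order, we obtain clopen sets $A_1=\emptyset,A_2,\dots$ and clopen sets $Q_n$ such that
\begin{equation}\label{eq:sets}
\one_{A_{n+1}}-\one_{A_n}=\pm\one_{Q_n},\qquad\mu_0(Q_n)\to0,\qquad\one_{A_n}\rightharpoonup\tfrac12\quad\text{in }L^2(E,\mu_0).
\end{equation}
The weak convergence follows by testing against continuous functions.

{\bf Step 3} (Induction). We construct $\Sigma_n\in C_c^\infty(\R^d)$ such that
\begin{equation}\label{eq:ind}
|\nabla\Sigma_n|\le2\Lambda+2\ \text{ on }\R^d,\qquad\partial_\ee\Sigma_n=\one_{A_n}\ \text{ and }\ |\nabla\Sigma_n-\one_{A_n}W|\le1-2^{-n}\ \text{ on }E.
\end{equation}
Start with $\Sigma_1:=0$ and $r_0:=1$. Given $\Sigma_n$, choose a bounded open set $O_n$ with
\[
O_n\cap E=Q_n,\qquad\mu_0(O_n)\le\mu_0(Q_n)+2^{-n},\qquad|\nabla\Sigma_n|<\Lambda+1\ \text{ on }O_n .
\]
Let $\chi_n\in C_c^\infty(O_n;[0,1])$ equal $1$ near $Q_n$. Next choose $r_n\in(0,r_{n-1}/2)$ with
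\begin{equation}\label{eq:scale}
nr_n<\operatorname{dist}(\supp\chi_n,\R^d\setminus O_n),\qquad n^3r_n\|D^2\Sigma_n\|_\infty\le1 .
\end{equation}
Finally set $\Sigma_{n+1}:=\Sigma_n+\varphi_n$, where $\varphi_n:=\pm\chi_nw_k$ has the sign in \eqref{eq:sets}, and $k$ is so large that
\[
|\varphi_n|\le2^{-n-1}r_n\ \text{ and }\ |\nabla\varphi_n|\le\Lambda+1\ \text{ on }\R^d,\qquad|\nabla w_k-W|\le2^{-n-1}\ \text{ on }E.
\]
The gradient is unchanged outside $O_n$, and it is at most $2\Lambda+2$ in $O_n$. On $E$ we have $\nabla\varphi_n=\pm\one_{Q_n}\nabla w_k$. Hence \eqref{eq:ind} holds for $n+1$.

{\bf Step 4} (Conclusion). The functions $\Sigma_n$ converge uniformly to some $\Sigma$. Set $\phi_n:=\Sigma_n/(4\Lambda+4)$ and $\phi:=\Sigma/(4\Lambda+4)$. For $s\in L^2(\mu_0;\R)$, \eqref{eq:sets} gives
\[
\int_E|\one_{A_n}-s|^2\,d\mu_0\longrightarrow\frac14\mu_0(E)+\int_E\big|\tfrac12-s\big|^2d\mu_0 .
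\]
This proves i), with $c_0:=\frac14\mu_0(E)(4\Lambda+4)^{-2}$.

Let $r$, $x$ and $z$ be as in ii). By \eqref{eq:scale}, $\varphi_n(x)=\varphi_n(x+z)=0$. Taylor's formula for $\Sigma_n$ then gives
\[
|\Sigma(x+z)-\Sigma(x)-\nabla\Sigma_n(x)\cdot z|\le\frac12\|D^2\Sigma_n\|_\infty n^2r^2+2\sum_{m>n}\|\varphi_m\|_\infty\le\frac r{2n}+2^{-n}r_{n+1}\le\frac rn .
\]
This proves ii).
\end{proof}

\end{document}
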